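# A Short Proof That HSVI Finds Epsilon-Nash Equilibria in History-Dependent SA-MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the computation of history-dependent equilibria in state-adversarial Markov decision processes (SA-MDPs). Kaplowitz et al. (2026) reduce these games to constrained one-sided partially observable stochastic games and solve them by heuristic search value iteration (HSVI). We give a short, self-contained proof of their main result, for the same algorithm and parameter range. The proof reads the data stored by HSVI as two polytopes of payoff vectors, each of which gives one player a strategy with a guaranteed payoff. It needs no Bellman equation, fixed point, or regularity of the optimal value. We also show that the rule used in the original proof to extract the informed player's strategy can fail. Our proof supplies a correct rule.

## 1 Introduction

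An agent whose observations are chosen by an attacker can benefit from memory, and so can the attacker. In this work, we simplify the theory behind computing equilibria when both use their full histories.

In an SA-MDP, an *adversary* (player 2) sees the true state $s^t$ and reports some $o^t\in B(s^t)$. The *agent* (player 1) sees the report, picks an action $a^t$, and earns $R(s^t,a^t)$ at the adversary's expense. The next state is drawn from $p(\cdot\mid s^t,a^t)$, and rewards are discounted by $\gamma\in(0,1)$.

The main result of Kaplowitz et al. (2026) is that an $\epsilon$-Nash equilibrium can be computed for any given initial distribution. It consists of a reduction and a correctness theorem for HSVI, and nearly all the work lies in the latter. Its proof shows that the optimal value $V^*$ is convex and Lipschitz, applies Sion's theorem to the stage games, and identifies $V^*$ as the fixed point of a contraction. It then validates the bounds by comparison with $V^*$, and establishes further invariants to extract strategies. Several steps are imported from Horák et al. (2023).

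We construct the **strategies first**. Their guarantees imply that the bounds are valid, so the whole analysis of $V^*$ drops out. The only game-theoretic input is von Neumann's minimax theorem.

The algorithm and the conclusions are unchanged. The rule that turns the upper bound into a strategy for player 2 differs from the one in the original proof, and Section 3 shows that a change is necessary.

### 1.1 Related Work

SA-MDPs are due to Zhang et al. (2020). HSVI was introduced for one player by Smith and Simmons (2004), who already derive validity of the bounds from one-step inequalities preserved by updates. Horák et al. (2017, 2023) extended it to one-sided games, and theirs is the closest earlier proof. Yan et al. (2023, 2024) follow the same fixed-point route for continuous states. Delage et al. (2022) attach strategies to the bounds in general finite-horizon zero-sum games.

Sets of continuation payoffs are also a classical tool. Self-generation is due to Abreu et al. (1990), and inner and outer polytope approximations appear in Judd et al. (2003). Kamble et al. (2016) use a set-valued recursion for vector guarantees in discounted repeated games.

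The reduction below is that of Kaplowitz et al. (2026). Lemma A.1 is the polytope case of an identity of Horák et al. (2023). Player 1's strategy, its invariant, and belief tracking by player 2 also come from that paper. Our contributions are the outer polytope $Q$ and its closure property, which replace the regularity theory, a potential argument for termination, and the example in Section 3.

### 1.2 Background and Notation

We write $\Delta(X)$ for the distributions on $X$ and compare vectors coordinatewise. All state, action and observation sets are finite. In an SA-MDP $(S,A_1,R,p,\gamma,B)$, the agent's strategy may depend on $(o^0,a^0,\dots,o^t)$ and the adversary's on $(s^0,o^0,a^0,\dots,s^t)$.

**Definition 1.1 (Constrained zero-sum OS-POSG).** A constrained one-sided partially observable stochastic game $(S,A_1,A_2,O,T,R,\gamma,L_1,L_2)$ starts from $s^0\sim b^0$. In state $s$, the players simultaneously pick actions $a\in L_1(s)$ and $c\in L_2(s)$ from nonempty sets. Player 1 earns the unobserved reward $R(s,a,c)$, and $(o,s')$ is drawn from $T(\cdot\mid s,a,c)$. Player 1 learns only $(a,o)$, while player 2 knows the entire past and the current state.

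A *cell* is the set of states compatible with some history of player 1. After $(a,o)$, the cell $K$ becomes
$$K_{ao}=\{s' : T(o,s'\mid s,a,c)>0\text{ for some }s\in K,\ c\in L_2(s)\}.$$
Pairs with $K_{ao}=\emptyset$ are ignored. We require $L_1$ to take a single value $L_1(K)$ on each cell.

A *belief* is a distribution $b\in\Delta(K)$ labelled by its cell $K$. Strategies are behavioral and *feasible*, meaning that they respect $L_1$ and $L_2$. Let $V(b;\sigma_1,\sigma_2)$ be the expected discounted reward from $b$, and let $V^*(b)=\sup_{\sigma_1}\inf_{\sigma_2}V(b;\sigma_1,\sigma_2)$. In an *$\epsilon$-Nash equilibrium*, neither player gains more than $\epsilon$ at $b^0$ by deviating.

Stage strategies at $b\in\Delta(K)$ are $x\in\Delta(L_1(K))$ and $y\in\prod_{s\in K}\Delta(L_2(s))$. They give $(s,a,c,o,s')$ the law
$$b(s)\,x(a)\,y(c\mid s)\,T(o,s'\mid s,a,c).\tag{1}$$
The conditional law of $s'$ given $(a,o)$ does not depend on $x$, and we denote it by $\tau_{ao}\in\Delta(K_{ao})$. It is arbitrary if $o$ has probability zero after $a$. For a function $W$ on beliefs, the *stage game for $W$ at $b$* has payoff and value
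$$u_W(x,y)=\mathbb E\big[R(s,a,c)+\gamma W(\tau_{ao})\big],\qquad [HW](b)=\max_x\min_y u_W(x,y).$$
Clearly $W\le W'$ implies $HW\le HW'$.

We use the minimax theorem in the following form: a bilinear function on a product of two nonempty polytopes satisfies $\max\min=\min\max$ (von Neumann, 1928).

## 2 Theoretical results

Section 2.1 gives the reduction. Section 2.2 introduces the two polytopes and states the correctness theorem for HSVI, and Section 2.3 lists the algorithm. Together, the two theorems give an $\epsilon$-Nash equilibrium of any SA-MDP from any given initial distribution.

### 2.1 From SA-MDPs to Zero-Sum OS-POSGs

**Theorem 2.1** (Kaplowitz et al., 2026). *Every SA-MDP has a strategically equivalent constrained zero-sum OS-POSG $\widehat G$. Each player's strategies in the two games are in bijection, and corresponding profiles have equal payoffs for every initial distribution. For every $\epsilon\ge0$, the $\epsilon$-Nash equilibria correspond one to one.*

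*Proof.* **The transformation.** Add a copy $\bar s$ of every state, a dummy action $\bot$, and a dummy observation $\bar o$. Use the discount factor $\sqrt\gamma$ and the same initial distribution.

- At $s$, player 1 must play $\bot$ and player 2 picks $o\in B(s)$. The reward is $0$, the observation is $o$, and the next state is $\bar s$.
- At $\bar s$, player 2 must play $\bot$ and player 1 picks $a\in A_1$. The reward is $R(s,a)/\sqrt\gamma$, the observation is $\bar o$, and the next state is drawn from $p(\cdot\mid s,a)$.

Cells contain only original states at even stages and only copies at odd stages, so $L_1$ is constant on cells.

**Equivalence.** Take a history at which player $i$ has a non-dummy move, and erase the dummy symbols, copied states and duplicate records of reports. This is a bijection onto that player's decision histories in the SA-MDP, and it preserves the available actions. All other moves are forced, so strategies are in bijection.

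By induction on $t$, corresponding profiles give $(s^0,o^0,a^0,\dots,s^t,o^t,a^t)$ the same law. Stages $2t$ and $2t+1$ together contribute $\gamma^tR(s^t,a^t)$, so payoffs agree. The equilibrium inequalities are therefore the same in both games. ∎

### 2.2 Two Polytopes for Constrained Zero-Sum OS-POSGs

A *family* $C$ assigns a nonempty polytope $C_K\subseteq\mathbb R^K$ to each cell. It defines the function $v_C(b)=\max_{\alpha\in C_K}b\cdot\alpha$ for $b\in\Delta(K)$.

**Definition 2.2 (Backup).** Given $x\in\Delta(L_1(K))$ and continuation vectors $\beta_{ao}\in C_{K_{ao}}$, put
$$F_{x,\beta}(s,c)=\sum_a x(a)\Big[R(s,a,c)+\gamma\sum_{o,s'}T(o,s'\mid s,a,c)\,\beta_{ao}(s')\Big].$$
The vector $\big(\min_{c\in L_2(s)}F_{x,\beta}(s,c)\big)_{s\in K}$ is a *backup* of $C$. The family is *self-generating* if each of its vectors is at most some backup of $C$. It is *closed* if it contains all its backups.

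**The bounds.** Let $L_0$ and $U_0$ be the least and greatest feasible rewards divided by $1-\gamma$, and let $\delta=(U_0-L_0)/2$. For each cell, HSVI stores a set $\Gamma_K$ of vectors and a set $\Upsilon_K$ of belief–value pairs $(b_i,z_i)$. These define
$$V_{LB}(b)=\max_{\alpha\in\Gamma_K}b\cdot\alpha,\qquad V_{UB}(b)=\min_{\lambda\in\Delta(\Upsilon_K)}\Big[\sum_i\lambda_iz_i+\delta\Big\|b-\sum_i\lambda_ib_i\Big\|_1\Big].\tag{2}$$
The stored sets only grow, so $V_{LB}$ never decreases and $V_{UB}$ never increases.

**The polytopes.** We treat the stored vectors as generators and the stored pairs as constraints:
$$P_K=\operatorname{conv}\Gamma_K,\qquad Q_K=\{\alpha\in[L_0,U_0]^K : b_i\cdot\alpha\le z_i\text{ for all }(b_i,z_i)\in\Upsilon_K\}.$$
Then $v_P=V_{LB}$, and Lemma A.2 gives $v_Q\le V_{UB}$. Since $V_{UB}(b_i)\le z_i$, the set $Q_K$ consists of exactly those linear functions below $V_{UB}$ that take values in $[L_0,U_0]$. It is thus determined by the function $V_{UB}$.

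**The strategies.** From an initial belief $b$, the players act as follows, with ties broken by any fixed rule.

- $\sigma_1^{LB}$ keeps a vector $\alpha$ of $P$, initially one with $b\cdot\alpha=V_{LB}(b)$. It picks $(x,\beta)$ giving a backup of $P$ that is at least $\alpha$, plays $x$, and replaces $\alpha$ by $\beta_{ao}$.
- $\sigma_2^{UB}$ keeps a belief, initially $b$. It plays an optimal $y$ in the stage game for $v_Q$ at that belief, and replaces the belief by $\tau_{ao}$.

**Theorem 2.3.** *Run Algorithm 1 on any constrained zero-sum OS-POSG, with $\epsilon>0$.*

1. *At all times, $V_{LB}(b)\le V^*(b)\le V_{UB}(b)$ for every belief $b$.*
2. *For $\delta=0$, the bounds agree from the start. For $\delta>0$ and $0<D<(1-\gamma)\epsilon/(2\delta)$, the algorithm stops with $V_{UB}(b^0)-V_{LB}(b^0)\le\epsilon$.*
3. *On termination, $\sigma_1^{LB}$ and $\sigma_2^{UB}$ are feasible and form an $\epsilon$-Nash equilibrium.*

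*In particular, these conclusions hold for the game $\widehat G$ of Theorem 2.1.*

The full proof is in Appendix A and has four steps. The minimax theorem identifies the value of a stage game with the best backup. It follows that $P$ is self-generating and $Q$ is closed. A telescoping sum turns these two properties into guarantees for the two strategies. Finally, each trial lowers the total gap on a fixed finite set of beliefs by a fixed amount.

### 2.3 Algorithm

The following is the constrained HSVI of Kaplowitz et al. (2026). Write $g=V_{UB}-V_{LB}$ for the current gap, and set $\rho(0)=\epsilon$ and $\rho(t+1)=(\rho(t)-2\delta D)/\gamma$.

> **Algorithm 1.** Initialize each $\Gamma_K$ with the constant vector $L_0$, and each $\Upsilon_K$ with the pairs $(e_s,U_0)$, where $e_s$ is the point mass at $s\in K$. While $g(b^0)>\epsilon$, run the *trial* Explore$(b^0,0)$.
>
> **Explore$(b,t)$:**
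> 1. At $b$, take $x$ optimal in the stage game for $V_{UB}$ and $y$ optimal in the stage game for $V_{LB}$.
> 2. Update$(b)$.
> 3. Under the law (1), maximize $\Pr[a,o]\,\big(g(\tau_{ao})-\rho(t+1)\big)$ over $(a,o)$. If the maximum is positive, call Explore$(\tau_{ao},t+1)$ for a maximizer.
> 4. Update$(b)$.
>
> **Update$(b)$,** for $b\in\Delta(K)$: add to $\Gamma_K$ a backup $\alpha$ of $P$ maximizing $b\cdot\alpha$, and add $(b,[HV_{UB}](b))$ to $\Upsilon_K$.

The maximization over backups is their lower-bound linear program. The function $V_{UB}$ is the value of a linear program with $b$ on the right-hand side, so it is convex and piecewise linear. Both bounds therefore have the form $v_C$, and Lemma A.1 provides the optimal strategies in line 1.

## 3 Example Where the Extraction Rule Matters

### 3.1 Greedy Play Against the Upper Bound

The original proof lets player 2 play *greedily*, that is, optimally in the stage game for $V_{UB}$ itself. It justifies this by the inequality $HV_{UB}\le V_{UB}$, which it deduces from the assertion that $H$ preserves convex $\delta$-Lipschitz functions. That assertion is false, and the greedy rule can fail.

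**Proposition 3.1.** *There is a six-state constrained zero-sum OS-POSG on which, for $\epsilon=10^{-3}$, any admissible $D$ and any tie-breaking, the final upper bound has two properties. The function $HV_{UB}$ is not $\delta$-Lipschitz, and the greedy strategy of player 2 belongs to no $\epsilon$-Nash equilibrium.*

Appendix B gives the game and the calculation. The cause is that linear pieces of $V_{UB}$ can have coordinates below $L_0$. A greedy player may give up real reward to descend such a piece, although no payoff vector corresponds to it. Passing to $Q$ removes these pieces.

### 3.2 Limitations

The example is a general constrained game with the initialization of Algorithm 1. It does not arise from an SA-MDP, and it does not affect the validity of the computed value bounds. Like the original analysis, ours assumes that stage games are solved exactly. Our bound on the number of trials is exponential in the cell size.

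## 4 Conclusions

The correctness of HSVI for history-dependent SA-MDPs rests on two facts about its stored data: the vectors span a self-generating family, and the belief–value pairs cut out a closed one. These facts give both equilibrium strategies and both value bounds without any study of the optimal value function.

## A Proofs

**Normalization.** If $\delta=0$, all feasible rewards are equal and Theorem 2.3 is immediate. Otherwise, subtract the least feasible reward from $R$, and divide rewards and $\epsilon$ by $2\delta$. This changes neither $D$ nor any choice made by the algorithm or the strategies. We may therefore assume
$$0\le R\le1-\gamma,\qquad L_0=0,\qquad U_0=1,\qquad \delta=\tfrac12.$$
Backups of vectors with entries in $[0,1]$ again have entries in $[0,1]$, so $P_K\subseteq[0,1]^K$. For $\alpha\in[0,1]^K$ and $b,b'\in\Delta(K)$, we have
$$|(b-b')\cdot\alpha|=|(b-b')\cdot(\alpha-\tfrac12\mathbf 1)|\le\tfrac12\|b-b'\|_1.\tag{3}$$
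By (2) and (3), both bounds are $\frac12$-Lipschitz on each $\Delta(K)$.

**Lemma A.1 (One stage).** *For any family $C$ and cell $K$, the arrays $F_{x,\beta}$ form a polytope $\mathcal F$. The stage game for $v_C$ at $b\in\Delta(K)$ has a saddle point, and*
$$[Hv_C](b)=\max\{b\cdot\alpha:\alpha\text{ is a backup of }C\}.$$

*Proof.* For a pure action $a$, the arrays $F_{a,\beta}$ form a polytope, being an affine image of $\prod_oC_{K_{ao}}$. Different actions use different components of $\beta$, so $\mathcal F$ is the convex hull of these polytopes.

Put $\langle y,F\rangle=\sum_{s,c}b(s)y(c\mid s)F(s,c)$. Then $\langle y,F_{x,\beta}\rangle=\mathbb E[R+\gamma\,\tau_{ao}\cdot\beta_{ao}]$, and maximizing over each $\beta_{ao}$ gives $u_{v_C}(x,y)=\max_\beta\langle y,F_{x,\beta}\rangle$. Hence $u_{v_C}$ is continuous, and
$$\max_{F\in\mathcal F}\min_y\langle y,F\rangle\le\max_x\min_yu_{v_C}\le\min_y\max_xu_{v_C}=\min_y\max_{F\in\mathcal F}\langle y,F\rangle.$$
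The two ends agree by the minimax theorem. Finally, $\min_y\langle y,F\rangle=\sum_sb(s)\min_cF(s,c)$, so the left end is the stated maximum over backups. ∎

**Lemma A.2 (Invariants).** *At all times, $P$ is self-generating, $Q$ is a closed family, and $v_Q\le V_{UB}$.*

*Proof.* A vector $\alpha$ is at most a backup of $P$ exactly when some $F\in\mathcal F$ satisfies $\alpha(s)\le F(s,c)$ for all $s,c$. These vectors form a convex set because $\mathcal F$ is convex. The set contains the initial vector $0$. It also contains every other stored vector, since each is a backup of an earlier, smaller $P$. Hence it contains $P_K$.

By induction over the updates, all $z_i$ are nonnegative, so $0\in Q_K$. For $\alpha\in Q_K$ and any weights $\lambda$, inequality (3) gives
$$b\cdot\alpha\le\sum_i\lambda_i\,b_i\cdot\alpha+\tfrac12\Big\|b-\sum_i\lambda_ib_i\Big\|_1.$$
Since $b_i\cdot\alpha\le z_i$, this proves $v_Q\le V_{UB}$.

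Now let $\alpha$ be a backup of $Q$. It lies in $[0,1]^K$, so it meets the initial constraints. Every other constraint has $z_i=[HW](b_i)$ for an earlier upper bound $W\ge V_{UB}\ge v_Q$. By Lemma A.1,
$$b_i\cdot\alpha\le[Hv_Q](b_i)\le[HW](b_i)=z_i.$$
Thus $\alpha\in Q_K$. ∎

**Lemma A.3 (Guarantees).** *At all times, for every initial belief $b$ and all $\sigma_1,\sigma_2$,*
$$V(b;\sigma_1^{LB},\sigma_2)\ge V_{LB}(b),\qquad V(b;\sigma_1,\sigma_2^{UB})\le V_{UB}(b).$$

*Proof.* The two strategies exist by Lemmas A.1 and A.2, and they use only feasible actions. The vector $\alpha^t$ and the belief $b^t$ that they keep at stage $t$ are functions of player 1's history, which both players know.

Let $R^t$ be the reward at stage $t$. Suppose that uniformly bounded variables $Z^t$ satisfy
$$\mathbb E Z^t\le\mathbb E[R^t+\gamma Z^{t+1}]\quad\text{for all }t.\tag{4}$$
Multiplying by $\gamma^t$ and summing gives $\mathbb EZ^0\le\mathbb E\sum_t\gamma^tR^t$. The same holds with both inequalities reversed.

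*Player 1.* Under $(\sigma_1^{LB},\sigma_2)$, take $Z^t=\alpha^t(s^t)$. Condition on the full history up to $s^t$ and on player 2's action $c^t$. Since moves are simultaneous, $a^t$ still has law $x$. The conditional mean of $R^t+\gamma Z^{t+1}$ is therefore $F_{x,\beta}(s^t,c^t)\ge\alpha^t(s^t)$. So (4) holds, with $\mathbb EZ^0=V_{LB}(b)$.

*Player 2.* Under $(\sigma_1,\sigma_2^{UB})$, take $Z^t=v_Q(b^t)$. Condition on a stage-$t$ history $h$ of player 1 with positive probability. If $s^t$ has conditional law $b^t$, then the stage has the law (1) with $x=\sigma_1(h)$, so $s^{t+1}$ has law $\tau_{ao}=b^{t+1}$ given $(h,a,o)$. By induction, this description holds at every stage. The conditional mean of $R^t+\gamma Z^{t+1}$ is thus
$$u_{v_Q}(\sigma_1(h),y)\le[Hv_Q](b^t)\le v_Q(b^t).$$
The first inequality is the optimality of $y$. The second follows from Lemma A.1 because $Q$ is closed. So (4) holds in reverse, with $Z^0=v_Q(b)\le V_{UB}(b)$. ∎

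**Lemma A.4 (Termination).** *Suppose $0<D<(1-\gamma)\epsilon$. Let $N$ be a finite set of beliefs such that every belief is within $\ell_1$-distance $D/8$ of a member with the same cell. Then every trial is finite, and there are at most $4|N|/D$ trials.*

*Proof.* Explore$(b,t)$ is entered only when $g(b)>\rho(t)$. Trials are finite because $g\le1$ and
$$\rho(t)=\frac D{1-\gamma}+\gamma^{-t}\Big(\epsilon-\frac D{1-\gamma}\Big)\longrightarrow\infty.$$

Consider the deepest call Explore$(b,t)$ of a trial. Let $V_{LB}$, $V_{UB}$ and $g$ be the functions on entry, let $g'$ be the gap after line 2, and let $\eta$ be the maximum of $g-g'$ over all beliefs.

By the choice of $x$, the new upper bound at $b$ is at most $[HV_{UB}](b)\le u_{V_{UB}}(x,y)$. By Lemma A.1 and the choice of $y$, the new lower bound at $b$ is at least $[HV_{LB}](b)\ge u_{V_{LB}}(x,y)$. Subtracting gives $g'(b)\le\gamma\,\mathbb E\,g(\tau_{ao})$. Line 3 makes no call, so $g'(\tau_{ao})\le\rho(t+1)$ whenever $\Pr[a,o]>0$. Therefore
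$$\rho(t)-\eta<g'(b)\le\gamma\big(\rho(t+1)+\eta\big)=\rho(t)-D+\gamma\eta,$$
which forces $\eta>D/2$.

Since $g-g'$ is $2$-Lipschitz, it exceeds $D/4$ at some member of $N$. So each trial lowers $\sum_{n\in N}g(n)$ by more than $D/4$. This sum starts at $|N|$, never increases, and is nonnegative by Lemma A.3. ∎

**Proof of Theorem 2.3.** Lemma A.3 gives part 1:
$$V_{LB}(b)\le\inf_{\sigma_2}V(b;\sigma_1^{LB},\sigma_2)\le V^*(b)\le\sup_{\sigma_1}V(b;\sigma_1,\sigma_2^{UB})\le V_{UB}(b).$$
There are finitely many cells and each $\Delta(K)$ is compact, so a set $N$ as in Lemma A.4 exists. This gives part 2.

On termination, the payoff of $(\sigma_1^{LB},\sigma_2^{UB})$ lies in $[V_{LB}(b^0),V_{UB}(b^0)]$, an interval of length at most $\epsilon$. By Lemma A.3, no deviation of player 1 raises the payoff above this interval, and no deviation of player 2 lowers it below. This gives part 3. ∎

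## B Analysis of the Example

This appendix proves Proposition 3.1. It is not used in the proofs above.

**Setup.** Let $\gamma=\frac12$ and start in $s_0$. The observation reveals only whether the stage was played in $s_3$.

- At $s_0$, player 1 picks $A$ for reward $0.13$ or $B$ for reward $0$. The next state is drawn from $b_A=(\frac14,\frac12,\frac14)$ or $b_B=(\frac14,\frac14,\frac12)$ respectively, on $(s_1,s_2,s_3)$.
- At $s_1$, player 2 either moves to $s_4$ with reward $0$, or *pays*, moving to $s_5$ with reward $\frac14$.
- State $s_2$ moves to $s_5$ with reward $0$.
- States $s_3,s_4,s_5$ are absorbing, with rewards $\frac12,0,0$.

There are no other choices. The cells are $\{s_0\}$, $\{s_1,s_2,s_3\}$, $\{s_3\}$ and $\{s_4,s_5\}$, and $L_0=0$, $U_0=1$. Paying never helps player 2, so $V^*(b^0)=\max(0.13+\frac18,\frac14)=0.255$. By Theorem 2.3, $V_{UB}=1$ on the cell $\{s_3\}$.

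Let $f(\nu)$ be the final upper bound at the belief on $\{s_4,s_5\}$ with mass $\nu$ on $s_4$. It is nonnegative and $1$-Lipschitz. Writing $\theta$ for the probability of paying, we have
$$[HV_{UB}](b_A)=\tfrac14+\min_\theta\Big[\tfrac\theta{16}+\tfrac38f\big(\tfrac{1-\theta}3\big)\Big],\tag{5}$$
$$[HV_{UB}](b_B)=\tfrac12+\min_\theta\varphi(\theta),\qquad\varphi(\theta)=\tfrac\theta{16}+\tfrac14f\big(\tfrac{1-\theta}2\big).\tag{6}$$

**The search never visits $b_B$.** At all times, the Lipschitz property gives $\gamma|V_{UB}(b_A)-V_{UB}(b_B)|\le\frac18<0.13$. So line 1 always selects $A$ at $s_0$, and every belief updated in $\{s_4,s_5\}$ has $\nu\le\frac13$. All pairs stored in that cell, including the initial ones, therefore satisfy $z_i\ge\nu_i-\frac13$. By (2), $f(\nu)\ge\nu-\frac13$, and hence
$$\varphi(\theta)\ge\max\big(\tfrac\theta{16},\ \tfrac1{24}-\tfrac\theta{16}\big)\ge\tfrac1{48}.\tag{7}$$

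**The bound is small at $\nu=\frac13$.** Each $b\in\{b^0,b_A\}$ is the only belief that can be updated in its cell. Every value stored there is either $1$ or $[HW](b)$ for some $W\ge V_{UB}$, so (2) gives $V_{UB}(b)\ge[HV_{UB}](b)$. On termination,
$$0.255+\epsilon\ge V_{UB}(b^0)\ge0.13+\tfrac12[HV_{UB}](b_A).$$
The minimum in (5) is therefore at most $2\epsilon$. For its minimizer $\theta$,
$$f(\tfrac13)\le\tfrac\theta3+f\big(\tfrac{1-\theta}3\big)\le6\Big[\tfrac\theta{16}+\tfrac38f\big(\tfrac{1-\theta}3\big)\Big]\le12\epsilon.$$

**Conclusion.** By (5)–(7),
$$[HV_{UB}](b_B)-[HV_{UB}](b_A)\ge\tfrac14+\tfrac1{48}-2\epsilon>\tfrac14=\delta\|b_B-b_A\|_1,$$
so $HV_{UB}$ is not $\delta$-Lipschitz.

The greedy choice $\theta$ at $b_B$ satisfies $\varphi(\theta)\le\varphi(\frac13)\le\frac1{48}+3\epsilon$. By (7), $\frac\theta{16}\ge\frac1{48}-3\epsilon$. Against the greedy strategy, action $B$ thus earns
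$$\tfrac12\big(\tfrac12+\tfrac\theta{16}\big)\ge\tfrac14+\tfrac1{96}-\tfrac32\epsilon>0.258>V^*(b^0)+2\epsilon.$$
An $\epsilon$-Nash equilibrium has payoff at most $V^*(b^0)+\epsilon$, so no reply to its second strategy earns more than $V^*(b^0)+2\epsilon$. The greedy strategy therefore belongs to no such equilibrium. ∎
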